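# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR LOCAL LINEAR ESTIMATORS OF HOMOGENEOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let a conditional mean be homogeneous of known degree. Tripathi and Kim (2003) derived the limiting distributions of a "projection based" and a "direct" local linear estimator of such a function, and ranked the two under two forms of conditional variance. We give a short proof of these results in their setting: i.i.d. data, a twice continuously differentiable mean, an interior point of positive design density, and their kernel and bandwidth conditions. The design matrix, the bias, and the noise are all handled by one dominated convergence argument for a characteristic function. No law of large numbers or central limit theorem is invoked. The densities need only be continuous at the point of estimation, and a finite conditional second moment of the error, continuous at that point, can replace the moment of higher order.

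## 1. INTRODUCTION

Cost, profit, and demand functions are homogeneous, so they can be estimated by smoothing over ratios of the covariates. Tripathi and Kim (2003), henceforth TK, study two ways of doing this. Their main result, stated as their Lemmas 3.1 and 3.2, is the joint asymptotic normality of the estimated level and gradient under each approach. Their efficiency comparison follows from it.

Local linear estimators have a large literature; see Fan (1992), Ruppert and Wand (1994), and Fan and Gijbels (1996). The usual proof of normality, which TK follow, takes separate limits for the design matrix, the curvature term, and the noise. A more economical arrangement centers the estimator at its population counterpart. See Hjort and Jones (1996) for local likelihood, and Yüzbaşı and Küçükarslan Yüzbaşı (2026) for a recent varying coefficient example. That arrangement still needs a limit for the design matrix, a limit for the score covariance, a Lindeberg condition, and a bias expansion. TK also report a referee's observation that their lemmas are special cases of Theorem 2 of Gozalo and Linton (2000). That route moves the work into a more general theorem, and we do not use it.

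Here the separate limits are replaced by one. After rescaling the kernel window, the characteristic function of each side of the normal equations is exactly $(1+c_n/n)^n$, where $c_n$ is an integral over a fixed set. TK's moment assumption supplies a dominating sequence for this integral, so it suffices to take the pointwise limit of the integrand.

The tools are classical. The expansion of the exponential comes from the textbook proof of the i.i.d. central limit theorem. Subtracting its linear term is the usual device for infinitely divisible laws with finite variance (Billingsley, 1995, Sects. 26–28). Our form of dominated convergence is that of Pratt (1960). General limit theory for localized sums is developed by Einmahl and Mason (1997) and, for nearest neighbors, by Portier (2021). The weighted family of estimators and the Cauchy–Schwarz comparison come from Section 6 of TK. Our contribution is the reduction of the whole limit theorem to a single passage to the limit under an integral sign.

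Section 2 gives the assumptions, Section 3 states the limit theorem, and Section 4 ranks the estimators. Section 5 compares the proof with earlier ones, and Section 6 closes. The limit theorem is proved in the Appendix.

Throughout, $s\ge2$ and $d=s-1$. The covariate $\tilde x=(x_1,\dots,x_s)'$ takes values in a compact set $S_{\tilde x}$, on which $x_s$ lies in a compact interval $J\subset(0,\infty)$. We put $w=(x_1/x_s,\dots,x_{s-1}/x_s)'$. A point $\tilde x_0$ in the interior of $S_{\tilde x}$ is fixed, with last coordinate $x_{s,0}$ and ratio vector $w_0$. The letter $C$ denotes a finite constant that does not depend on $n$ and may change between displays. Limits are taken as $n\to\infty$.

## 2. THE SETUP

The observations satisfy $y_j=f(\tilde x_j)+\varepsilon_j$ for $j=1,\dots,n$.

**Assumption 2.1.**

(i) The pairs $(y_j,\tilde x_j)$ are i.i.d., and $\mathbb E(\varepsilon_j|\tilde x_j)=0$.

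(ii) The function $f$ is homogeneous of known degree $r$ on $S_{\tilde x}$ and twice continuously differentiable near $\tilde x_0$.

(iii) The pair $(y,x_s)$ has a conditional density $p(y,x_s|w)$ on $\mathbb R\times J$ that is continuous in $w$ at $w_0$, for almost every $(y,x_s)$.

(iv) The vector $w$ has a density $h$ that is continuous and positive at $w_0$.

(v) For some $\gamma\ge0$, the function $m(w)=\mathbb E(|\varepsilon x_s^r|^{2+\gamma}|w)$ is finite and continuous at $w_0$.

Conditional expectations given $w$ are computed from $p$, which gives them a meaning at the single point $w_0$. TK's Assumption 2.1 implies ours: they require two continuous derivatives in (iii) and (iv), and $\gamma>0$ in (v).

## 3. ESTIMATION

By homogeneity, $f(\tilde x)/x_s^r$ depends only on $w$. Call this function $g(w)$; TK write it as $f(w,1)$. It is twice continuously differentiable near $w_0$, where it equals $x_{s,0}^{-r}f(x_{s,0}w,x_{s,0})$. With $\eta=\varepsilon/x_s^r$, the model becomes

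$$y/x_s^r=g(w)+\eta,\qquad \mathbb E(\eta|\tilde x)=0. \tag{1}$$

Given a weight $\omega(w,x_s)$, let $(\hat\beta_\omega,\widehat{\nabla\beta}_\omega)$ minimize¹

$$\sum_{j=1}^n\Big\{\frac{y_j}{x_{s,j}^r}-b_0-b_*'(w_j-w_0)\Big\}^2\omega(w_j,x_{s,j})\,\mathcal K\Big(\frac{w_j-w_0}{a_n}\Big) \tag{2}$$

over $(b_0,b_*)\in\mathbb R\times\mathbb R^d$, and set $\hat f_\omega(\tilde x_0)=x_{s,0}^r\hat\beta_\omega$. The weight $\omega=x_s^{2r}$ gives TK's projection based estimator $\hat f_{\rm proj}$. The weight $\omega=1$ gives their direct estimator $\hat f_{\rm dir}$.

**Assumption 3.1.** The kernel is $\mathcal K(u)=\prod_{l=1}^d\kappa(u_l)$ for a continuous symmetric density $\kappa$ with support $[-1,1]$. Write $S_{\mathcal K}=[-1,1]^d$, $\mu=\int t^2\kappa(t)\,dt$, and $\Re=\int\kappa^2(t)\,dt$.

**Assumption 3.2.** The bandwidths $a_n>0$ satisfy $a_n\to0$, $N:=na_n^{d}\to\infty$, and $Na_n^4\to\lambda\in[0,\infty)$.

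**Assumption 3.3.** The weight $\omega$ is a bounded nonnegative Borel function on $\mathbb R^d\times J$. It is continuous in $w$ at $w_0$ for each $x_s$, and $\mathbb E(\omega|w_0)>0$.

The first two assumptions are TK's. The third holds automatically for $\omega=x_s^{2r}$ and for $\omega=1$.

**THEOREM 3.1.** *Under Assumptions 2.1 and 3.1–3.3,*

$$\begin{bmatrix}\sqrt{na_n^{s-1}}\,\{\hat\beta_\omega-g(w_0)-\tfrac12a_n^2\mu\operatorname{tr}\nabla^2g(w_0)\}\\[3pt] \sqrt{na_n^{s+1}}\,\{\widehat{\nabla\beta}_\omega-\nabla g(w_0)\}\end{bmatrix}\xrightarrow{d}\mathcal N\Big(0,\frac{v(\omega)}{h(w_0)}\,\Gamma\Big),$$

*where*

$$v(\omega)=\frac{\mathbb E(\omega^2\eta^2|w_0)}{\mathbb E^2(\omega|w_0)},\qquad \Gamma=\begin{bmatrix}\Re^{d}&0'\\0&\mu^{-2}\int uu'\mathcal K^2(u)\,du\end{bmatrix}.$$

For the two weights of interest,

$$v(x_s^{2r})=\frac{\mathbb E(x_s^{2r}\varepsilon^2|w_0)}{\mathbb E^2(x_s^{2r}|w_0)},\qquad v(1)=\mathbb E(x_s^{-2r}\varepsilon^2|w_0),$$

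so the covariance matrices are TK's $\Sigma_p$ and $\Sigma_d$. TK also subtract from the gradient the term

$$bias_2=\frac{a_n}{2\mu}\int u\,\mathcal K(u)\,u'\nabla^2g(w_0)u\,du.$$

This is zero because the integrand is odd. Theorem 3.1 therefore contains their Lemmas 3.1 and 3.2 in full.

## 4. COMPARING $\hat f_{\rm proj}(\tilde x_0)$ AND $\hat f_{\rm dir}(\tilde x_0)$

By Theorem 3.1,

$$\sqrt N\{\hat f_\omega(\tilde x_0)-f(\tilde x_0)\}\xrightarrow{d}\mathcal N\Big(\tfrac12\sqrt\lambda\,\mu\,x_{s,0}^r\operatorname{tr}\nabla^2g(w_0),\ \frac{x_{s,0}^{2r}\Re^d\,v(\omega)}{h(w_0)}\Big).$$

The asymptotic *mse* is the second moment of this limit. The mean does not involve $\omega$, so estimators that share a kernel and bandwidth are ranked by $v(\omega)$. Let $\sigma^2(\tilde x)=\operatorname{var}(\varepsilon|\tilde x)$.

**COROLLARY 4.1.** *Let Assumptions 2.1, 3.1, and 3.2 hold, and consider all weights that satisfy Assumption 3.3.*

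(i) *If $\sigma^2(\tilde x)=\psi^2(w)$ for some $\psi$, then $\hat f_{\rm proj}(\tilde x_0)$ has the smallest asymptotic mse.*

(ii) *If $\sigma^2(\tilde x)=x_s^{2r}\psi^2(w)$ for some $\psi$, then $\hat f_{\rm dir}(\tilde x_0)$ has the smallest asymptotic mse.*

To verify this, put $\omega_*=x_s^{2r}$ in case (i) and $\omega_*=1$ in case (ii). In both cases $\mathbb E(\eta^2|\tilde x)=\psi^2(w)/\omega_*$. The Cauchy–Schwarz inequality then gives²

$$v(\omega)=\psi^2(w_0)\frac{\mathbb E(\omega^2/\omega_*|w_0)}{\mathbb E^2(\omega|w_0)}\ \ge\ \frac{\psi^2(w_0)}{\mathbb E(\omega_*|w_0)}=v(\omega_*). \tag{3}$$

Taking $\omega$ to be the other of the two weights yields TK's ranking.

## 5. DISCUSSION

TK's proof rests on three limits, their (A.3), (A.4), and (A.6), whose verification is left to the reader. Writing that argument out in the usual way requires

- continuity at $w_0$ of the conditional moments that appear in the limits;
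- a mean and a variance calculation for the design matrix;
- the same for the curvature term, with a stochastic bound on the Taylor remainder;
- a covariance calculation and a Lyapunov bound for the noise, followed by a central limit theorem for triangular arrays.

In the Appendix, one elementary identity, (A.2), and one convergence of integrals, (A.3), do all of this. Taylor's theorem is applied only to a nonrandom function. Nothing of order higher than two is bounded in the exponential, which is why $\gamma=0$ is allowed. The argument does depend on i.i.d. sampling and on continuity of the conditional density. TK assume both, but proofs based on moments can be adapted to settings where they fail.

Joint limits need no further work. For two weights $\omega_1,\omega_2$ satisfying Assumption 3.3, stack the right-hand sides of (A.4) before applying Lemma A.1. The two vectors in Theorem 3.1 are then jointly asymptotically normal, with cross covariance

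$$\frac{\mathbb E(\omega_1\omega_2\eta^2|w_0)}{\mathbb E(\omega_1|w_0)\,\mathbb E(\omega_2|w_0)\,h(w_0)}\,\Gamma.$$

For $\omega_1=x_s^{2r}$ and $\omega_2=1$, its upper left entry times $x_{s,0}^{2r}$ is the covariance $v_{pd}$ in Section 6 of TK.

## 6. CONCLUSION

The projection based and direct estimators are one local linear fit with two different weights. For i.i.d. data satisfying the continuity and moment conditions of Section 2, and for TK's kernels and bandwidths, their limiting distributions follow from the normal equations and a single characteristic function calculation. The weight affects the limit only through the scalar $v(\omega)$, so the efficiency ranking reduces to one inequality.

## NOTES

1. The proof shows that the minimizer is unique with probability tending to one. On the remaining event any measurable choice will do.

2. Suppose that the hypothesis on $\sigma^2$ holds only almost surely. The argument for (3) then gives $\mathbb E(\omega^2\eta^2|w)\,\mathbb E^2(\omega_*|w)\ge\mathbb E(\omega_*^2\eta^2|w)\,\mathbb E^2(\omega|w)$ for almost every $w$ near $w_0$. All four moments are continuous at $w_0$, by fact (D) of the Appendix with the dominating functions $C(1+|\varepsilon x_s^r|^{2+\gamma})\,p(y,x_s|w)$. Hence the inequality also holds at $w_0$.

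## APPENDIX: TECHNICAL DETAILS

Besides Lévy's continuity theorem and Slutsky's lemma, we use dominated convergence in the following form (Pratt, 1960).

**(D)** *If $F_n\to F$ and $G_n\to G$ almost everywhere, $|F_n|\le G_n$, and $\int G_n\to\int G<\infty$, then $\int F_n\to\int F$.*

This is Fatou's lemma applied to $G_n+G-|F_n-F|$.

We work with functions of $(u,y,x_s)\in D=S_{\mathcal K}\times\mathbb R\times J$. For large $n$, define

$$\eta_n=\frac{y}{x_s^r}-g(w_0+a_nu),\qquad p_n=h(w_0+a_nu)\,p(y,x_s|w_0+a_nu).$$

Let $\eta_0$ and $p_0$ be the same expressions with $a_n$ replaced by zero. By Assumption 2.1(ii)–(iv), $\eta_n\to\eta_0$ everywhere and $p_n\to p_0$ almost everywhere on $D$. Write

$$\langle F\rangle=\int_DF\,p_0=h(w_0)\int_{S_{\mathcal K}}\mathbb E\{F(u,y,x_s)|w_0\}\,du.$$

Put $u_j=(w_j-w_0)/a_n$, so that $(u_j,y_j,x_{s,j})$ has density $a_n^dp_n$ on $D$. For a function $F_n$ on $D$, let $F_{nj}$ be its value at $(u_j,y_j,x_{s,j})$, taken to be zero if $u_j\notin S_{\mathcal K}$.

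**LEMMA A.1.** *Let Assumptions 2.1 and 3.2 hold. Suppose that the Borel functions $A_n,B_n:D\to\mathbb R^k$ converge pointwise to $A,B$, that $\|A_n\|+\|B_n\|^2\le C(1+\eta_n^2)$, and that $\mathbb EB_{nj}=0$. Then*

$$\sum_{j=1}^n\Big(\frac{A_{nj}}N+\frac{B_{nj}}{\sqrt N}\Big)\xrightarrow{d}\mathcal N\big(\langle A\rangle,\langle BB'\rangle\big),$$

*where the covariance matrix may be singular.*

**Proof of Lemma A.1.** Fix $t\in\mathbb R^k$, put $\alpha_n=t'A_n$ and $\zeta_n=t'B_n$, and let

$$\Phi_n=N\big(e^{i\alpha_n/N+i\zeta_n/\sqrt N}-1-i\zeta_n/\sqrt N\big).$$

The data are i.i.d. and $\mathbb E\zeta_{nj}=0$. Hence the characteristic function of the sum at $t$ is exactly

$$\Big(1+\frac{\mathbb E\Phi_{n1}}N\Big)^n=\Big(1+\frac1n\int_D\Phi_np_n\Big)^n. \tag{A.1}$$

Now

$$\Phi_n=N\big(e^{i\alpha_n/N}-1\big)e^{i\zeta_n/\sqrt N}+N\big(e^{i\zeta_n/\sqrt N}-1-i\zeta_n/\sqrt N\big). \tag{A.2}$$

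Since $N\to\infty$, this shows that $\Phi_n\to it'A-\frac12(t'B)^2$ pointwise. For real $\xi$ we have $|e^{i\xi}-1|\le|\xi|$ and $|e^{i\xi}-1-i\xi|\le\xi^2/2$, so (A.2) also gives $|\Phi_n|\le|\alpha_n|+\zeta_n^2/2$. As $x_s^{2r}$ is bounded away from zero, it follows that

$$|\Phi_n|\,p_n\le G_n:=C\big(1+|x_s^{2r}\eta_n|^{2+\gamma}\big)p_n.$$

Almost everywhere, $G_n\to G:=C(1+|x_s^{2r}\eta_0|^{2+\gamma})p_0$. Because $x_s^{2r}\eta=\varepsilon x_s^r$, and because $h$ and $m$ are continuous at $w_0$,

$$\int_DG_n=C\int_{S_{\mathcal K}}\{1+m(w_0+a_nu)\}\,h(w_0+a_nu)\,du\ \to\ C\,2^d\{1+m(w_0)\}\,h(w_0)=\int_DG. \tag{A.3}$$

By (D), $\int_D\Phi_np_n\to it'\langle A\rangle-\frac12t'\langle BB'\rangle t$. Thus (A.1) tends to the exponential of this limit, and Lévy's theorem completes the proof. ■

**Proof of Theorem 3.1.** Let $z=(1,u')'$ and $\omega_n=\omega(w_0+a_nu,x_s)$, and define

$$\Delta_n=\sqrt N\begin{bmatrix}\hat\beta_\omega-g(w_0)\\ a_n\{\widehat{\nabla\beta}_\omega-\nabla g(w_0)\}\end{bmatrix},\qquad q_n(u)=\sqrt N\{g(w_0+a_nu)-g(w_0)-a_nu'\nabla g(w_0)\}.$$

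Since $\sqrt Na_n^2\to\sqrt\lambda$, Taylor's theorem gives $q_n(u)\to q(u)=\frac12\sqrt\lambda\,u'\nabla^2g(w_0)u$ uniformly on $S_{\mathcal K}$. Put

$$L_n=\omega_n\mathcal Kzz',\qquad A_n=\omega_n\mathcal Kz\,q_n,\qquad B_n=\omega_n\mathcal Kz\,\eta_n.$$

By (1), the normal equations of (2) are

$$\Big(\sum_{j=1}^n\frac{L_{nj}}N\Big)\Delta_n=\sum_{j=1}^n\Big(\frac{A_{nj}}N+\frac{B_{nj}}{\sqrt N}\Big). \tag{A.4}$$

The functions $L_n$, $A_n$, and $B_n$ converge pointwise. The first two are uniformly bounded, and $\|B_n\|\le C|\eta_n|$. Also $\mathbb EB_{nj}=0$, because $B_{nj}$ is $\varepsilon_j$ times a bounded function of $\tilde x_j$. So Lemma A.1 applies to both sums in (A.4), with no noise term on the left.

Let $c=h(w_0)\mathbb E(\omega|w_0)>0$ and $M=\int\mathcal Kzz'\,du=\operatorname{diag}(1,\mu,\dots,\mu)$. The matrix on the left of (A.4) converges in distribution, and hence in probability, to the invertible constant $cM$. The right side converges in distribution to

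$$\mathcal N\Big(c\int\mathcal Kzq\,du,\ \ h(w_0)\,\mathbb E(\omega^2\eta^2|w_0)\int\mathcal K^2zz'\,du\Big).$$

By Slutsky's lemma,

$$\Delta_n\xrightarrow{d}\mathcal N\Big(M^{-1}\!\int\mathcal Kzq\,du,\ \ \frac{v(\omega)}{h(w_0)}\,M^{-1}\Big\{\int\mathcal K^2zz'\,du\Big\}M^{-1}\Big).$$

By the symmetry of $\kappa$, this covariance matrix is $v(\omega)\Gamma/h(w_0)$, and the mean is $(\frac12\sqrt\lambda\,\mu\operatorname{tr}\nabla^2g(w_0),0,\dots,0)'$. The first entry of the mean is the limit of $\sqrt N\cdot\frac12a_n^2\mu\operatorname{tr}\nabla^2g(w_0)$. Subtracting the latter from the first coordinate of $\Delta_n$ gives the theorem. ■
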